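# How Unfair Can a Model of Fair Data Be? Sharp Bounds on the Disparity Introduced by Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network can exhibit a disparity that is absent from its training data, even when each of its conditional distributions is learned perfectly. Eliaz, Spiegler and Weiss asked how large this false correlation can be for $n$ uniform binary variables. They solved the case of a chain and left general graphs open. We show that the answer is $1-e^{-\kappa n+O(\log n)}$, and determine $\kappa$ for every value of the true correlation. We also give a graphical condition that limits the disparity regardless of $n$. For perfect graphs whose probability tables have at most $q$ rows, the worst case is $1-\Theta((1-r)2^{-q})$, where $r$ is the true correlation.

## 1 Introduction

A model assembled from accurate parts is easily taken to be accurate as a whole. Bayesian networks, which are widely used for density estimation and synthetic data (Chow and Liu 1968; Zhang et al. 2017), are assembled in this way: one predictor is fitted for each variable, and the predictors are composed. However, if the graph is misspecified, the composition can make an outcome depend on a sensitive attribute that is independent of it in the data.

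Ashurst et al. (2022) study this kind of effect for a single predictor. They compare the disparity in the predictions with the disparity in the labels, and call the difference *introduced total variation* (ITV). Their central observation is that, under well-behaved losses, an optimal predictor is a conditional expectation. Its ITV can therefore be controlled using the graph and the law of total expectation. We apply this idea to networks in which every node is such a predictor (§2).

How much disparity can a whole network introduce? This is an open problem of Eliaz, Spiegler and Weiss (2019, 2021), who pose it in terms of false correlation (§3). Given $n$ uniform binary variables, two of which have correlation $r$, they ask which graph and distribution maximise the fitted correlation while leaving marginals undistorted. They solve the problem for a chain, where independent variables cannot acquire a correlation above $1/e$.

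Our first contribution determines the optimum over all graphs, up to a polynomial factor in its exponentially small distance from 1 (§4). For independent variables, this distance decays as $(0.396\ldots)^n$. The rate changes form at $r\approx0.536$. Above that value, our construction is optimal to within a single variable.

Our second contribution is a guarantee that holds for networks of any size (§5). If the graph is *perfect* and each probability table has at most $q$ rows, then the fitted correlation stays at least $c(1-r)2^{-q}$ away from 1. This is tight up to the absolute constant $c$. For uniform binary variables with at most $k$ parents each, the corresponding distance is $(1-r)2^{-2^k+O(k)}$.

We close with related work (§6) and a discussion of the scope of the results (§7).

## 2 Setup

We consider finite-valued variables $X_1,\dots,X_n$ with data distribution $P$. The *sensitive attribute* $A=X_1$ and the *outcome* $Y=X_n$ are each uniform on $\{0,1\}$. A *graph* is a directed graph on these variables whose edges run from lower to higher indices. In particular, $A$ has no parents and $Y$ has no children. The parents of $V$ are denoted $\mathrm{Pa}^V$.

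**Definition 1 (Fitted network).** Suppose that every configuration of every parent set has positive probability. The *fitted network* is the distribution
$$\hat P(x)=\prod_V P(x_V\mid x_{\mathrm{Pa}^V}).$$

This is the maximum likelihood fit with unlimited data. For a binary variable, the factor is given by its conditional expectation. It is therefore an optimal predictor under any *P-admissible* loss, such as cross-entropy or squared error (Miller, Goodman and Smyth 1993).

**Definition 2 (Total variation; Zhang and Bareinboim 2018; Ashurst et al. 2022).** The *total variation* of the outcome is
$$r=P(Y=1\mid A=1)-P(Y=1\mid A=0).$$
We write $\hat r$ for the same quantity under $\hat P$. The *introduced total variation* is $|\hat r|-|r|$.

For uniform binary variables, total variation equals correlation. We will mostly work with the disagreement probabilities $d=P(A\ne Y)$ and $\hat d=\hat P(A\neq Y)$. Since $A$ is uniform under both distributions,
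$$1-r=2d,\qquad 1-\hat r=2\hat d.$$
We assume throughout that $-1<r<1$.

## 3 Defining the Worst Case

A network that distorts individual variables is easy to detect. The problem concerns networks that pass this check.

**Definition 3 (Worst-case correlation; Eliaz, Spiegler and Weiss 2019, Appendix).** Consider all graphs, and all strictly positive distributions $P$ on $\{0,1\}^n$ with total variation $r$, such that every variable is uniform under both $P$ and $\hat P$. We write $R_n(r)$ for the supremum of $\hat r$.

The original statement imposes the constraint on $\hat P$ only for $Y$. Theorem 1 below holds under either reading, because its lower bound on $1-\hat r$ does not use that constraint.

For the chain $X_1\to\dots\to X_n$, Eliaz, Spiegler and Weiss find the optimum $(1-\frac{1-r}{n-1})^{n-1}$, which increases to $e^{r-1}$. Other graphs behave very differently.

**Example: Nested hiring committees.** An applicant of gender $A$ receives $3^h$ binary ratings. These are combined by majority votes of three, over $h$ levels, into a decision $Y$. In the graph, each rating has parent $A$, and each vote has its three inputs as parents.

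We generate the data from the top down, starting with $Y$ independent of $A$. Above the bottom level, the inputs of a vote are uniform among the four patterns that produce it. At the bottom level, a vote that equals $A$ is unanimous with probability $1/2$, and a vote that differs from $A$ is never unanimous. Any dissenter is chosen uniformly. Thus $r=0$, every input pattern has probability $1/8$, and each rating equals $A$ with probability $7/12$.

Under $\hat P$, all variables are uniform by symmetry, and the ratings are independent given $A$. A vote turns a correlation $\delta$ with $A$ into $\delta'=(3\delta-\delta^3)/2$, and $1-\delta'^2=(1-\delta^2)^2(1-\delta^2/4)$. Starting from $\delta=1/6$, we obtain
$$1-\hat r\le(35/36)^{2^h}.$$
The labels are fair, yet the ITV approaches 1.

## 4 Worst-case ITV for Arbitrary Graphs

Let $\alpha\approx0.23196$ be the root in $(0,1)$ of $\alpha-\ln\alpha=1+\ln2$, and define
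$$\kappa(d)=\begin{cases}\ln(1/d)&\text{if } d\le\alpha,\\[2pt] \ln2+\alpha(1-d)/d&\text{if } d\ge\alpha.\end{cases}$$

**Theorem 1 (Worst case over all graphs).** *Let $d=(1-r)/2$ and $\kappa=\kappa(d)$. There is a constant $C_r$ such that, for all $n\ge3$,*
$$2e^{-\kappa(n-1)}\;\le\;1-R_n(r)\;\le\;n^{C_r}e^{-\kappa n}.$$
*If $r\ge1-2\alpha\approx0.536$, then more precisely*
$$2d^{\,n-1}\le1-R_n(r)\le2d^{\,n-2}.$$

*Proof.* We prove the lower bounds here. Let $s=\min(d,\alpha)$ and $\tau=-1-\ln s$, so that $\kappa=\tau+s/d$. We claim that every distribution $(p_0,p_1)$ satisfies
$$\sum_{b\in\{0,1\}}p_b\,(-\ln p_b-\tau)_+\le s. \tag{1}$$
If at most one term is positive, the sum is at most $\max_p p(-\ln p-\tau)=e^{-1-\tau}=s$. If both are positive, the sum is an entropy minus $\tau$, and so is at most $\ln2+1+\ln s$. This is at most $s$, because $s\le\alpha$ and $x-\ln x$ decreases on $(0,1)$.

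Let $Q=P(\,\cdot\mid A\neq Y)$, and let $\ell_V=-\ln P(V\mid\mathrm{Pa}^V)$ be the loss of the predictor at $V$. Applying (1) to each parent configuration gives
$$d\;\mathbb E_Q(\ell_V-\tau)\le\mathbb E_P(\ell_V-\tau)_+\le s.$$
Hence $\mathbb E_Q\,\ell_V\le\kappa$.

Since $A$ and $Y$ are uniform, $P(A=0,Y=1)=P(A=1,Y=0)$. Therefore $Q(x)\le1/2$ for every $x$, and
$$\begin{aligned}
\hat d&\ge\sum_x2Q(x)\hat P(x)\\
&=\mathbb E_Q\exp\Big(-\sum_{V\ne A}\ell_V\Big)&&\text{(the factor for $A$ is $1/2$)}\\
&\ge e^{-\kappa(n-1)}.&&\text{(Jensen's inequality)}
\end{aligned}$$

The networks that give the upper bounds are constructed in Appendix A. ∎

The proof explains how a network overlooks the individuals with $A\ne Y$. Each predictor finds them surprising, and the network multiplies these surprises as though they were separate evidence. When such individuals are rare, it is optimal for every auxiliary variable to flag them. When they are common, a plain flag is no longer surprising enough. Each predictor should then recognise some of them from its parents, and assign the rest probability exactly $\alpha$.

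Ashurst et al. (2022) show that a single P-admissible predictor has no incentive for ITV once $A$ is among its features. This remedy does not survive composition: in the networks of Appendix A, every other variable has $A$ as a parent.

## 5 Worst-case ITV for Perfect Graphs

Can a graphical condition keep $\hat r$ away from 1, however many variables there are? The committee example shows that small probability tables are not enough. We show that they are enough when the graph is perfect.

### 5.1 Background on perfect graphs

**Definition 4 (Perfect graph; Lauritzen 1996).** A graph is *perfect* if any two parents of a common child are adjacent.

Chains, rooted trees and decomposable models all have this form. We say that a network has *table size at most $q$* if every parent set has at most $q$ joint configurations.

**Lemma 1 (Lauritzen 1996; see also Spiegler 2017).** *If the graph is perfect, then $P$ and $\hat P$ agree on every clique. Moreover, the maximal cliques can be arranged in a junction tree. Under $\hat P$, the variables on the two sides of any edge of this tree are conditionally independent given the intersection of the two cliques that it joins.*

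In particular, a perfect graph containing $A\to Y$ has $\hat r=r$. Without that edge, the law of total expectation still applies one clique at a time.

**Definition 5 (One-step martingale).** A sequence $g_0,\dots,g_m$ of finite-valued real random variables is a *one-step martingale* if $\mathbb E(g_{i+1}\mid g_i)=g_i$ for all $i<m$.

Only the present value is conditioned on. The increments of a one-step martingale may therefore be strongly correlated.

**Lemma 2.** *Let the graph be perfect, with table size at most $q$, where $q\ge2$. Then there is a one-step martingale under $P$ with $g_0=\hat P(Y=1\mid A)$ and $g_m=Y$, in which each $g_i$ takes at most $q$ values.*

*Proof.* Take a path $K_1,\dots,K_m$ in the junction tree with $A\in K_1$ and $Y\in K_m$. Put $S_0=\{A\}$, $S_m=\{Y\}$, and $S_i=K_i\cap K_{i+1}$ otherwise. Let $g_i=\hat P(Y=1\mid S_i)$.

By Lemma 1, the $S_i$ form a Markov chain under $\hat P$, so $\mathbb E_{\hat P}(g_{i+1}\mid S_i)=g_i$. This identity involves only the clique $K_{i+1}$, so it also holds under $P$. Total expectation gives $\mathbb E_P(g_{i+1}\mid g_i)=g_i$.

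Each maximal clique consists of its last variable and that variable's parents. The intersection of two distinct maximal cliques omits the later of their two last variables, and so lies in a parent set. Thus $S_i$ has at most $q$ configurations for $0<i<m$, while $S_0$ and $S_m$ have two. ∎

### 5.2 A crossing inequality

We now bound how often a one-step martingale with few values can travel a long way. We say that it *crosses* an open interval $I$ over $[s,t]$ if one of $g_s,g_t$ is at most $\inf I$ and the other is at least $\sup I$.

Let $f_I$ be a continuously differentiable convex function with $f_I''=2$ on $I$ and $f_I''=0$ outside its closure. Define
$$V_I(s,t)=\mathbb Ef_I(g_t)-\mathbb Ef_I(g_s).$$
This measures the variance gained within $I$. By Jensen's inequality, $\mathbb Ef(g_i)$ is non-decreasing in $i$ for every convex $f$. We use three consequences:

- $V_I$ is non-negative and adds over consecutive time windows.
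- $V_{I_1}+V_{I_2}\le V_I$ for disjoint $I_1,I_2\subseteq I$, and $V_I(s,t)\le\mathbb Eg_t^2-\mathbb Eg_s^2$.
- If $\psi$ has a Lipschitz derivative and $|\psi''|\le2\gamma\mathbf 1_I$ almost everywhere, then $\gamma f_I\pm\psi$ are convex, so
$$|\mathbb E\psi(g_t)-\mathbb E\psi(g_s)|\le\gamma V_I(s,t). \tag{2}$$

**Lemma 3 (Crossing inequality).** *There is an absolute constant $C$ with the following property. Suppose that a one-step martingale takes at most $k$ values in $I$ with positive probability at each time $i$ with $s\le i<t$. Then*
$$P(g\text{ crosses }I\text{ over }[s,t])\le C\,2^k\,V_I(s,t)/|I|^2.$$

*Proof.* We prove the bound by induction on $k$, with a constant $C_k$ in place of $C2^k$. By rescaling, we may take $I=(0,1)$.

If $k=0$, a crossing requires a single step from some $x\le0$ to some $y\ge1$, or the reverse. The quantity $f_I(y)-f_I(x)-f_I'(x)(y-x)$ is at least 1 on such a step, and is non-negative on every step. Its expectation at $(x,y)=(g_i,g_{i+1})$ is $V_I(i,i+1)$. So we may take $C_0=1$.

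Now let $k\ge1$ and $\rho=1/(8k^2)$. Put $J=(\rho,1-\rho)$, and define
$$\varphi(x)=x^2(1-x)^2\,\mathbf 1_I(x),\qquad w_i=\mathbb E\varphi(g_i).$$
We have $0\le\varphi\le1/16$, $|\varphi'|\le1/4$ and $|\varphi''|\le2$. Also, $\varphi\ge\rho^2/4$ on $J$.

Divide $[s,t]$ into deterministic *phases*. The phase beginning at $u$ ends at the first $v>u$ with $V_I(u,v)\ge\rho^2w_u/k$, or at $t$ if that comes first. If $g$ crosses $I$ over $[s,t]$, then either $g_v\in J$ at the end $v<t$ of some phase, or $g$ crosses $J$ over some phase. We bound these events in turn.

*Ending a phase in $J$.* If $v<t$, then $w_u\le kV_I(u,v)/\rho^2$. By (2), $w_v\le w_u+V_I(u,v)$. Hence
$$P(g_v\in J)\le 4w_v/\rho^2\le 8k\rho^{-4}\,V_I(u,v). \tag{3}$$

*Crossing $J$ over a phase.* Suppose first that $w_u>0$. Some $z\in I$ has $P(g_u=z)\varphi(z)\ge w_u/k$. Let
$$b(x)=\big(1-(x-z)^2/\rho^2\big)_+^2,\qquad\psi=\varphi b.$$
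Since $|b'|\le2/\rho$ and $|b''|\le8/\rho^2$,
$$|\psi''|\le\big(2+\rho^{-1}+\tfrac12\rho^{-2}\big)\mathbf 1_I\le2\rho^{-2}\mathbf 1_I.$$
By (2) and the definition of a phase, for $u\le i<v$ we have
$$\mathbb E\psi(g_i)\ge w_u/k-\rho^{-2}V_I(u,i)>0.$$
So at each of these times, one of the values of $g_i$ in $I$ lies in $(z-\rho,z+\rho)$. This leaves at most $k-1$ values in each of the possibly empty intervals
$$I_1=(\rho,z-\rho),\qquad I_2=(z+\rho,1-\rho).$$
If instead $w_u=0$, then $v=u+1$ and $g_u$ takes no value in $I$. The same conclusion then holds with $z=1/2$.

Let $p$ be the probability of crossing $J$ over $[u,v]$. Such a crossing also crosses each non-empty $I_j$, so induction gives $p|I_j|^2\le C_{k-1}V_{I_j}(u,v)$. Since $|I_1|+|I_2|\ge1-4\rho$, we have $|I_1|^2+|I_2|^2\ge(1-4\rho)^2/2$. Summing over $j$ yields
$$p\le2(1-4\rho)^{-2}C_{k-1}V_I(u,v). \tag{4}$$

Adding (3) and (4) over all phases shows that we may take
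$$C_k=2\Big(1-\frac1{2k^2}\Big)^{-2}C_{k-1}+8^5k^9.$$
Therefore
$$2^{-k}C_k\le\prod_{j\ge1}\Big(1-\frac1{2j^2}\Big)^{-2}\Big(1+8^5\sum_{j\ge1}j^92^{-j}\Big)<\infty.\qquad∎$$

### 5.3 Bounds that hold for any number of variables

**Theorem 2 (Table size bound).** *There is an absolute constant $c>0$ such that, for all $q\ge2$ and all $r$,*
$$c\,2^{-q}\;\le\;\inf\frac{1-\hat r}{1-r}\;\le\;12\cdot2^{-q}.$$
*The infimum is over all $n$, all perfect networks of table size at most $q$, and all strictly positive $P$ with total variation $r$. The upper bound already holds for chains.*

*Proof.* Take the sequence given by Lemma 2, and let $I=(1/4,3/4)$. Since $A$ has the same law under $P$ and $\hat P$, we have $\hat d=\mathbb E|A-g_0|$. Since $\mathbb Eg_m^2=\mathbb EY=\mathbb Eg_0$,
$$V_I(0,m)\le\mathbb E\,g_0(1-g_0)\le\hat d.$$
If $A\neq Y$, then either $|A-g_0|>1/4$, or $g$ crosses $I$ over $[0,m]$. Markov's inequality and Lemma 3 give
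$$d\le4\hat d+4C2^q\hat d.$$
This proves the lower bound. The chains that give the upper bound are constructed in Appendix B. ∎

We can now return to the uniform binary variables of Definition 3.

**Theorem 3 (In-degree bound).** *For all $k\ge1$ and all $r$,*
$$c\,2^{-2^k}\;\le\;\inf\frac{1-\hat r}{1-r}\;\le\;2^{-2^k+2k+8}.$$
*The infimum is over all $n$, all perfect graphs with at most $k$ parents per variable, and all strictly positive $P$ on $\{0,1\}^n$ with uniform marginals and total variation $r$.*

*Proof.* The lower bound is Theorem 2 with $q=2^k$. The upper bound is proved in Appendix B. ∎

By Lemma 1, all of these networks preserve the marginal of every variable. The protection that they offer fades quickly. Starting from $r=0$, the constructions give $\hat r>0.98$ for a chain whose variables take ten values. They give $\hat r>0.9999$ for binary variables with five parents.

## 6 Related Work

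**False correlation.** The closest work is that of Eliaz, Spiegler and Weiss (2019, 2021). For generic Gaussian data, they show that the largest fitted correlation is $\cos^{n-1}(\arccos(r)/(n-1))$, and that a chain attains it. For binary data, both versions treat only the chain, and the first describes the general question as open. Theorem 1 answers that question, and shows that chains are far from optimal. The reduction to a junction tree path in Lemma 2 follows their work and that of Eliaz and Spiegler (2020).

**Introduced unfairness.** Ashurst et al. (2022) give graphical criteria for when one optimal predictor can increase disparity. We take from them the measure of disparity and the use of total expectation to control it. Their criteria concern whether ITV can be positive, whereas our bounds concern its size under composition.

**Processes with few states.** The decomposition–separation theorem, surveyed by Sonin (2008), divides a finite non-homogeneous Markov chain into parts with finite total flow between them. It is closely tied to barriers for martingales that take boundedly many values. Lemma 3 is a quantitative statement of the same kind. Bounds that are exponential in the number of agents also occur for averaging dynamics (Chazelle 2011). We know of no earlier result that gives the order $2^q$ in Theorem 2.

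**Constructions.** Amplification by repeated majority goes back to von Neumann (1956). The reuse of spare states in Appendix B resembles the pebbling strategy of Bennett (1989).

## 7 Discussion

**Applying the bounds.** The guarantee in Theorem 2 depends only on the graph and the domain sizes. It can therefore be checked before a model is trained. In a perfect graph, including the edge $A\to Y$ removes ITV altogether. In a general graph, even an edge from $A$ to every variable leaves the worst-case rate unchanged.

**Limitations.** Theorem 1 does not give the exact value of $R_n(r)$ at each $n$. The bounds on $1-R_n(r)$ differ by a factor of $1/d$ when $r\ge1-2\alpha$, and by a polynomial factor otherwise. Our constant $c$ is very small, and we have not optimised it. All of the results concern worst-case distributions and unlimited data. The networks of Appendix A rely on rare parent configurations, and those of Appendix B are very long. The committee example shows that a large ITV does not require rare configurations.

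**Findings.**

- **Correct conditionals and marginals permit almost maximal disparity.** Over all graphs, the fitted correlation approaches 1 at the exact exponential rate $\kappa((1-r)/2)$.
- **Perfection and small tables limit the disparity together.** Neither is sufficient alone.
- **Each additional table row halves the guarantee.** Up to absolute constants, the worst-case distance from 1 is $(1-r)2^{-q}$.

## Appendix A: Proof for Arbitrary Graphs

We first dispose of the requirements of positivity and uniformity.

**Lemma 4 (Masking).** *Let $W$ be a random vector in $\{0,1\}^{n-2}$. Let $H$ be a graph on its coordinates in which every parent configuration has positive probability, with fitted network $\hat P_H$. If $P(W\in S)=d=(1-r)/2$, then*
$$1-R_n(r)\le2\hat P_H(S).$$

*Proof.* Since $0<d<1$, some strictly positive distribution on $\{0,1\}^{n-2}$ gives $S$ probability $d$. Mix it into the law of $W$ with weight $\theta\in(0,1)$. Let $D$ equal $\mathbf 1[W\in S]$ with probability $1-\theta$, and otherwise be an independent Bernoulli$(d)$ variable. Then $(W,D)$ has a strictly positive law, and $P(D=1)=d$.

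Let $A$ be an independent uniform bit. The $n$ variables are $A$, the bits $W_i\oplus A$, and $Y=D\oplus A$. Extend $H$ by making $A$ a parent of every other variable, and every other variable a parent of $Y$.

Under both the true and the fitted distribution, $A$ is independent of $(W,D)$, so every variable is uniform. As $\theta\to0$, the conditional distributions of $H$ converge to their original values. Hence $\hat d=\hat P(D=1)\to\hat P_H(S)$. ∎

*Proof of the upper bounds in Theorem 1.* Let $D\sim\text{Bernoulli}(d)$.

*Case 1: $d\le\alpha$.* Let every coordinate of $W$ equal $D$, let $H$ have no edges, and let $S=\{(1,\dots,1)\}$. Then $\hat P_H(S)=d^{\,n-2}$, and Lemma 4 gives the result.

*Case 2: $d>\alpha$.* By enlarging $C_r$, we may assume that $n$ is large. Put
$$\beta=\frac{\alpha(1-d)}{d(1-\alpha)}\in(0,1),\qquad M=\Big\lceil\frac2{\min(\beta,1-\beta)}\Big\rceil.$$
Then $\kappa=\ln2+\beta(1-\alpha)$.

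Let $T$ be the largest integer with $M(T+\log_2(T+1)+1)\le n-2$. Write $T$ as $1+2+\dots+2^{j-1}$ plus a remainder less than $2^j$, omitting the remainder if it is zero. Sorting these terms gives $\ell_1\ge\dots\ge\ell_L=1$, where $\ell_i\le2\ell_{i+1}$ and $L\le\log_2(T+1)+1$.

For each $i\le L$, create $M$ *blocks* of level $i$. Each has one parentless *context bit* and $\ell_i$ *data bits*. The only parent of a data bit is the context bit of its block. There are $N=MT=n-O(\log n)$ data bits in total. Any remaining coordinates are isolated, independent uniform bits, on which $S$ will not depend.

If $D=0$, all context and data bits are 0. If $D=1$, generate them as follows.

- Start with $t_1=M\beta$. Round $t_i$ randomly to $N_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ with conditional mean $t_i$, and for $i<L$ put
$$t_{i+1}=M\beta+(\ell_i/\ell_{i+1})(t_i-N_i).$$
Since $|t_i-M\beta|\le2$, we have $0\le N_i\le M$.
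- At level $i$, give context 0 to a uniformly chosen set of $N_i$ blocks, and context 1 to the rest.
- Set the data bits with context 0 to 1. Set the data bits with context 1 to the value of one shared fair coin.

We have $\mathbb EN_i=M\beta$, so given $D=1$ each context is 0 with probability $\beta$. A data bit therefore equals 1 with probability $1/2$ given context 1. Given context 0, it equals 1 with probability
$$\frac{d\beta}{d\beta+1-d}=\alpha.$$

Let $S$ be the set of configurations of context and data bits that can occur when $D=1$. It excludes the zero vector, so $P(W\in S)=d$. Each member is determined by its contexts and the coin, so $|S|\le2^{ML+1}$.

The recursion for $t_i$ telescopes. In every member of $S$, the number of data bits with context 0 is therefore
$$Z=\sum_i\ell_iN_i=\beta N-(t_L-N_L)\ge\beta N-1.$$
Since $\ln(1/\alpha)=\ln2+1-\alpha$, the fitted probability of that member is at most
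$$\alpha^{Z}2^{-(N-Z)}=e^{-N\ln2-(1-\alpha)Z}\le e^{1-\kappa N}.$$
Thus $\hat P_H(S)\le2^{ML+1}e^{1-\kappa N}=e^{-\kappa n+O(\log n)}$, with constants depending only on $r$. Lemma 4 completes the proof. ∎

## Appendix B: Proofs for Perfect Graphs

### B.1 Schedules

We view the probability space as a divisible population of mass 1. A *schedule* places each individual in one of finitely many *cells* at each of finitely many times. Its *fitted chain* is the Markov chain with the same distribution at each pair of consecutive times. A *move* is a step that transfers some individuals from one cell to another.

The distributions below are not strictly positive, but this is harmless. Mix in, with weight $\theta$, the distribution that has the same law of $(A,Y)$ and makes all other variables independent and uniform. This preserves $r$ and any uniform marginals. If a configuration $x$ contains a parent configuration of probability zero, then its fitted probability tends to zero with $\theta$, by Lemma 1. Otherwise every factor converges. So the fitted networks converge to the fitted chains that we analyse.

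The next lemma swaps two groups of individuals while hiding most of the swap from the fitted chain.

**Lemma 5 (Hidden swap).** *For each $j\ge1$ there is $\lambda_j\le\min(1/2,\,3\cdot2^{-j})$ with the following property. Suppose that cells $\mathsf L$ and $\mathsf R$ each contain a designated parcel of mass $a$, and that $j$ spare cells are empty. There is a finite sequence of moves among these cells such that:*

1. *the parcels trade places, and everyone else ends where they began;*
2. *the fitted chain begins in $\mathsf R$ and ends in $\mathsf L$ with probability $b\le\lambda_ja$.*

The fitted chain has the correct cell masses at all times, so the opposite journey also has probability $b$. Its net effect is therefore to exchange mass $b$ between the two cells.

*Proof.* For $j=1$, move both parcels into the spare cell, and then to their destinations. The fitted chain sends half of the mass that came from $\mathsf R$ to $\mathsf L$. So we may take $\lambda_1=1/2$.

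Suppose that the lemma holds for $j$, write $\lambda=\lambda_j$, and let $\mathsf M$ be one further spare cell. Choose an integer $N\ge6/\lambda^2$. Divide the parcel in $\mathsf L$ into pieces $x_1,\dots,x_N$ and the parcel in $\mathsf R$ into pieces $y_1,\dots,y_N$, each of mass $a/N$. Proceed as follows.

- Move $x_1$ and $y_1$ into $\mathsf M$.
- In round $i=1,\dots,N-1$, swap $x_{i+1}$ in $\mathsf L$ with $y_i$ in $\mathsf M$. Then swap $x_i$ in $\mathsf M$ with $y_{i+1}$ in $\mathsf R$. Perform each swap by induction, using the other $j$ spare cells.
- Move $y_N$ to $\mathsf L$ and $x_N$ to $\mathsf R$.

This achieves the first property.

For the second, let $u_{\mathsf X}$ be the fitted probability of having begun in $\mathsf R$, given that the current cell is $\mathsf X$. Call the corresponding joint probability the *content* of $\mathsf X$. Before the first round,
$$(u_{\mathsf L},u_{\mathsf M},u_{\mathsf R})=(0,\tfrac12,1).$$
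By the Markov property, exchanging mass $b'$ between $\mathsf X$ and $\mathsf X'$ transfers content $b'(u_{\mathsf X'}-u_{\mathsf X})$ from $\mathsf X'$ to $\mathsf X$. Each inductive swap has $b'\le\lambda a/N$, which is at most half the mass of either cell. It therefore preserves the order $u_{\mathsf L}\le u_{\mathsf M}\le u_{\mathsf R}$.

The cell $\mathsf M$ has mass $2a/N$, so the first swap of a round lowers $u_{\mathsf M}$ by at most $\lambda/2$. In each round, the content gained by $\mathsf L$ plus the content lost by $\mathsf R$ is therefore at most
$$\frac{\lambda a}N\Big[(u_{\mathsf M}-u_{\mathsf L})+\Big(u_{\mathsf R}-u_{\mathsf M}+\frac\lambda2\Big)\Big]\le\frac{\lambda a}N\Big(1+\frac\lambda2\Big).$$

Let $T_{\mathsf L}$ and $T_{\mathsf R}$ be the total gain and loss over all rounds. The content of $\mathsf M$ is then $a/N+T_{\mathsf R}-T_{\mathsf L}$, and the final moves send half of it to $\mathsf L$. Hence
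$$b=\frac{T_{\mathsf L}+T_{\mathsf R}}2+\frac a{2N}\le a\Big(\frac\lambda2+\frac{\lambda^2}3\Big).$$

Set $\lambda_{j+1}=\lambda_j/2+\lambda_j^2/3$, which is at most $1/2$. Then
$$\frac1{\lambda_{j+1}}-\frac43\ge2\Big(\frac1{\lambda_j}-\frac43\Big).$$
Starting from $\lambda_1=1/2$, this gives $1/\lambda_j\ge2^j/3$ for every $j$. ∎

### B.2 Chains

*Proof of the upper bound in Theorem 2.* For $q=2$, the graph $A\to Y$ has $\hat r=r$, which suffices.

For $q\ge3$, place the individuals in cells 0 and 1 according to $A$. Apply Lemma 5 with $a=d/2$ and $j=q-2$. Let the variables of the chain be the successive cells of an individual, the last being $Y$. Then $Y$ is uniform, $P(A\ne Y)=d$, and
$$\hat d\le\lambda_{q-2}\,d\le12\cdot2^{-q}d.\qquad∎$$

### B.3 Uniform binary variables

*Proof of the upper bound in Theorem 3.* For $k\le4$ the bound is at least 1, and the graph $A\to Y$ suffices. Let $k\ge5$.

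*The graph.* We maintain a *register* of $k$ variables. Initially it holds $A$ and $k-1$ copies of $A$, each having all earlier variables as parents. A *rewrite* of coordinate $i$ creates a variable whose parents are the register, and substitutes it for the $i$-th member. At the end, $Y$ copies one member of the register.

The register is always a clique, so the graph is perfect, with at most $k$ parents per variable. The successive register values form a schedule whose cells are the vertices of $\{0,1\}^k$. Under the fitted network, they follow the fitted chain. One rewrite can move any chosen individuals along edges of the cube in direction $i$.

*The schedule.* Let *side 0* consist of the vertices of Hamming weight at most 1, and *side 1* of those of weight at least $k-1$. The remaining $q=2^k-2k-2$ vertices form the *workspace*. It is connected, since it consists of at least two consecutive layers of the cube.

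The population begins at the corners $\mathbf 0$ and $\mathbf 1$. Select mass $d/2$ at each corner. Divide the selected individuals into *batches*, each with a parcel of mass $a\le1/(2k+2)$ at either corner. Process the batches one at a time:

- Move the parcel at $\mathbf 0$ through side 0 to a vertex $\mathsf L$ of weight 2. Move the parcel at $\mathbf 1$ through side 1 to a vertex $\mathsf R$ of weight $k-2$.
- Swap the parcels inside the workspace, using Lemma 5 with $j=q-2$.
- Move the occupants of $\mathsf L$ to $\mathbf 0$, and those of $\mathsf R$ to $\mathbf 1$, by reversing the routes in the first step.

To make a move between non-adjacent workspace cells, interchange the entire populations of adjacent workspace vertices until the two cells are adjacent. Then make the move and undo the interchanges. Interchanges are deterministic relabellings, so the fitted chain reproduces them exactly.

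*Uniform marginals.* During a batch, reserve for each coordinate $i$ a set of mass $a$ at each corner. These sets can be disjoint from each other and from the batch, because $(k+1)a\le1/2$.

Suppose that after a rewrite of coordinate $i$, the batch has mass $a+\delta$ with bit $i$ equal to 1. Necessarily $|\delta|\le a$. In that same rewrite, position the sets reserved for $i$ as follows. If $\delta<0$, give bit $i$ the value 1 on mass $|\delta|$ of the set from $\mathbf 0$. If $\delta>0$, give it the value 0 on mass $\delta$ of the set from $\mathbf 1$. Place the rest of these two sets at their corners.

The new variable is then uniform. Reserved individuals never leave their side, so they do not affect transitions from workspace cells. At the end of a batch, $\delta=0$ in every coordinate, and they are all back at their corners.

*The disparity.* Exactly the selected individuals change corners, so $P(A\neq Y)=d$. The fitted chain can change sides only by travelling from $\mathsf L$ to $\mathsf R$, or from $\mathsf R$ to $\mathsf L$, over the swap in some batch. By Lemma 5, this has probability at most $2\lambda_{q-2}a$ for each of the $d/(2a)$ batches. Therefore
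$$\hat d\le\lambda_{q-2}\,d\le12\cdot2^{-2^k+2k+2}\,d\le2^{-2^k+2k+8}\,d.\qquad∎$$
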